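# Factorial Lower Bounds for Compound Branching in the Time-Dependent TSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hansknecht, Joormann, and Stiller solve the time-dependent traveling salesman problem (TDTSP) by Branch-and-Price on a time-expanded graph. They price $k$-cycle-free paths, add several families of cuts, and branch on compound variables, which sum the flow on an arc over time. We determine how far this design can be improved by stronger pricing, more inequalities from the asymmetric TSP (ATSP), and better branching decisions, provided that no further cuts or variable fixings are used. For $n$ vertices and $k=o(n)$, a smallest tree has $(n!)^{1-o(1)}$ leaves in the worst case. This holds even if each node receives all ATSP inequalities valid there and the paths also respect ng-memories of size $k$. With arbitrary disjunctions in the compound variables, the worst case is $(n/k)^{(1\pm o(1))n}$. The instances satisfy the FIFO property and the time-dependent triangle inequality. For each fixed $\varepsilon>0$, there are instances with $O(1/\varepsilon)$ time-dependent arcs and time horizon $O(n^2)$ that force $(n!)^{1-\varepsilon}$ leaves when branching on single compound variables. Once an optimal tour is known, branching on time-indexed variables solves the same instances with $O(1/\varepsilon)$ leaves.

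**Keywords:** integer programming; time-dependent traveling salesman problem; Branch-and-Price; lower bounds

## 1. Introduction

Exact methods for the traveling salesman problem (TSP) usually branch on whether an arc belongs to the tour. If travel times vary over the day, there is a second option, namely to branch on whether an arc is entered at a particular time.

Hansknecht, Joormann, and Stiller [1] face this choice in their algorithm for the time-dependent TSP (TDTSP). Their formulation has a variable $x_{uv,\theta}$ for each arc $(u,v)$ and departure time $\theta$. They expect unbalanced trees from branching on these variables, so they branch on the *compound variables* $y_{uv}=\sum_\theta x_{uv,\theta}$. They strengthen the relaxation with $k$-cycle-free paths, inequalities from the asymmetric TSP (ATSP), and inequalities on the time-expanded graph. Three ways to improve the algorithm suggest themselves: increase $k$, add more ATSP inequalities, and choose the branching decisions better.

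We show that all three together leave the worst case close to complete enumeration. Table 1 summarizes the results. Two time-dependent arcs already force $(n!)^{1/2-\varepsilon}$ leaves, on instances that a single time-indexed branching solves.

**Table 1.** Number of leaves of a smallest tree proving a given tour optimal, in the model of Section 2. Here $g\ge2$ and $\varepsilon>0$ are fixed, $C=C(g,\varepsilon)$, and $A^{\mathcal T}$ is the arc set of the time-expanded graph.

| Branching | Our instances with $g$ time-dependent arcs, $k\le n/C$ | Every instance |
|---|---|---|
| single compound variables | at least $n^{(1-1/g-\varepsilon)n}$ | at most $(n-1)!$ |
| arbitrary disjunctions in $y$ | at least $(n/k)^{(1-1/g-\varepsilon)n}$ | at most $\lceil (n-1)/k\rceil^{n-1}$ |
| time-indexed variables | at most $g$, using single variables | $O(2^n\lvert A^{\mathcal T}\rvert)$, using split disjunctions |

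The instances consist of islands joined by ferries, and every optimal tour misses every ferry by one unit of time. Two sufficiently different tours can be recombined into paths, some slightly faster and some slightly slower on a given island. If this is possible on two islands, half of the flow catches an early ferry on the first and the other half on the second. To prevent this, compound branching has to determine most of the tour on all islands but one.

### 1.1. Preliminaries

Let $D=(V,A)$ be the complete directed graph on $n\ge 3$ vertices, with a source $s$ and positive integer travel times $c_a(\theta)$. A *tour* is a Hamiltonian cycle, traversed from $s$ at time $0$ without waiting. Its length is the time of its return to $s$. We write $\theta^*$ for the optimal length and $y^T$ for the incidence vector of a tour $T$. The FIFO property requires $\theta+c_a(\theta)$ to be nondecreasing. The time-dependent triangle inequality requires
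$$c_{uw}(\theta)\le c_{uv}(\theta)+c_{vw}(\theta+c_{uv}(\theta)).$$

We give the algorithm an optimal tour for free, so it only has to exclude tours of length at most $\theta^*-1$. Accordingly, the time-expanded graph $D^{\mathcal T}=(V^{\mathcal T},A^{\mathcal T})$ contains the *states* $v_\theta$ with $\theta\le\theta^*-1$ that are reachable from $s_0$. Its arc $(u,v,\theta)$ leads from $u_\theta$ to $v_{\theta+c_{uv}(\theta)}$. No arcs leave $s_\theta$ for $\theta>0$.

A *route* is a path from $s_0$ to another copy of $s$. A path in $D^{\mathcal T}$ is *simple* if it visits no vertex of $V\setminus\{s\}$ twice. The *position* of a visit on a route or tour is the number of preceding arcs.

For $x\in\mathbb R^{A^{\mathcal T}}$, let $y(x)$ be its compound flow. The basic relaxation $X_0$ consists of the convex combinations $x$ of routes for which $y(x)$ sends one unit out of every vertex. Logarithms are binary.

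### 1.2. Related Work

The formulations of [1] extend those of Picard and Queyranne [2] for position-dependent costs, and several of their cuts adapt those of Abeledo et al. [3]. The pricing of $k$-cycle-free paths was studied by Irnich and Villeneuve [4]. The main alternative is the ng-relaxation [5], which we include in its version with memories on arcs [6].

Branching on time is an old idea. Gélinas et al. [7] observed experimentally that it reduces the trees for vehicle routing with time windows. Recently, Soulignac [8] branched on the positions of customers in the minimum latency problem.

For the static TSP, Cook and Hartmann [9] proved an exponential lower bound for a class of Branch-and-Cut methods. Dey, Dubey, and Molinaro [10] proved a bound of $2^{n/16-2}$ for general disjunctions over the subtour relaxation. These results do not apply to our model, which grants the entire ATSP polytope and therefore solves static instances at the root. We are not aware of an earlier superexponential bound for the TDTSP.

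Exponential gaps between branching schemes go back to Jeroslow's example [11]. Forcing points into different leaves through their convex hull is the idea behind the hiding sets of Kaibel and Weltge [12]; see [13] for its use in Branch-and-Bound. Our counting argument uses Fano's inequality [14] and systematic sampling [15].

### 1.3. Structure of This Paper

Section 2 defines the trees under consideration and bounds their size from above. Section 3 constructs the instances and solves them by time-indexed branching. Section 4 proves the lower bounds, and Section 5 concludes. Appendix A gives the general upper bound for time-indexed disjunctions.

## 2. Branch-and-Price Trees

### 2.1. Pricing

Let $1\le k<n$. A route is *$k$-cycle-free* if any two visits to the same vertex are more than $k$ arcs apart. A *memory of size $k$* assigns to each $a\in A$ a set $M(a)$ of at most $k$ vertices. A route *respects* $M$ if, between any two visits to a vertex $v\ne s$, it uses an arc $a$ with $v\notin M(a)$. Empty memories give the pricing problem of [1].

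### 2.2. Valid Inequalities

The following families from [1] are not ATSP inequalities. We state them in the form in which we will verify them. Let $\check c_a:=\min_\theta c_a(\theta)$.

**(I1) Forbidden paths.** If $B$ is a path or tour in $D$ that starts at $s$ and has arrival time at least $\theta^*$, then $\sum_{a\in B}y_a(x)\le |B|-1$.

**(I2) Lifted subtour elimination.** For $\emptyset\ne S\subsetneq V$, let $\check\theta(S)$ be the minimum, over all tours, of the $\check c$-length of the part beginning with the first arc from $S$ to $V\setminus S$. Then
$$\sum_{u\in S,\ v\notin S}\ \ \sum_{\theta\le\theta^*-1-\check\theta(S)}x_{uv,\theta}\ge1 .$$
Replacing $\check\theta(S)$ by a lower estimate only weakens the inequality.

**(I3) Odd path-free inequalities.** Let $S\subseteq V\setminus\{s\}$ have size $2j+1$. If $A'$ is a set of arcs between copies of vertices of $S$, no two of them consecutive, then $x(A')\le j$.

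**(I4) Unitary admissible flow constraints.** Let $U\subseteq V^{\mathcal T}$ contain no copy of $s$, and let $a=(u,v,\theta)$ enter $U$. Then $x_a$ is at most the flow on the arcs $(u',v',\theta')$ that leave $U$ and have $v'\notin\{u,v\}\setminus\{s\}$.

**(I5) Cycle inequalities.** Let $B=(a_0,\dots,a_l)$ be a path in $D^{\mathcal T}$ that is not simple. Then $x_{a_0}$ is at most the flow on the arcs $a\notin B$ for which $(a_0,\dots,a_j,a)$ is a simple path for some $j\ge0$.

Let $X(k,M)$ consist of those $x\in X_0$ that satisfy (I1)–(I5) and are convex combinations of $k$-cycle-free routes respecting $M$. This set is convex.

### 2.3. Compound Branching

**Definition 1.** *A* compound tree *for the parameter $k$ is a finite rooted tree whose nodes carry convex subsets of $\mathbb R^A$, subject to two conditions.*

1. *The root carries $\mathbb R^A$. The children of a node $K$ carry subsets of $K$ that together contain every vector $y^T\in K$.*
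2. *For each leaf $K$ there is a memory $M$ of size $k$ such that no $x\in X(k,M)$ satisfies*
$$y(x)\in\operatorname{conv}\{y^T : T\text{ is a tour},\ y^T\in K\}.\tag{1}$$

*It is an* arc tree *if each inner node is divided into $y_a=0$ and $y_a=1$ for some $a\in A$.*

We say that a node contains $T$ if it contains $y^T$. The convex hull in (1) grants each leaf every inequality valid for its tours. In particular, it covers the subtour, $D_k^+$, and odd CAT inequalities used in [1]. The memory may differ from leaf to leaf.

A completed run of the method described in [1] yields an arc tree, since a point of $X(k,M)$ satisfying (1) would keep the bound of the leaf at or below $\theta^*-1$. This includes the arc-based variant, whose bound at the end of pricing is at most the path-based bound by LP duality. The truncation of $D^{\mathcal T}$ accounts for the propagation of primal bounds, and Remark 1 treats dual bounds. The model does not include reduced-cost fixing of time-indexed variables or further cuts in the time-indexed or path variables.

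**Theorem 1.** *Every instance has an arc tree with at most $(n-1)!$ leaves and a compound tree with at most $\lceil (n-1)/k\rceil^{n-1}$ leaves.*

**Proof.** For the first claim, branch on an arc that distinguishes two remaining tours until each leaf contains one tour $T$. If $y(x)=y^T$, then all routes of $x$ follow $T$, which is impossible within the time horizon.

For the second claim, let $\kappa:=\lceil (n-1)/k\rceil$. Create one child of the root for each ordered partition $(S_1,\dots,S_\kappa)$ of $V\setminus\{s\}$ into nonempty parts of size at most $k$. There are at most $\kappa^{n-1}$ such partitions. With $S_0=S_{\kappa+1}=\{s\}$, the child allows only arcs within a part or from one part to the next. Every tour lies in some child.

A $k$-cycle-free route on the allowed arcs visits the parts in order and repeats no vertex within a part. Since every vertex is visited once on average, each route of a point satisfying (1) would be a tour. This is again impossible. $\square$

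## 3. Instances

Fix integers $g\ge2$, $b\ge1$, $m\ge2$, $r\ge1$, and an even integer $h$ with
$$2^r>rm^b,\qquad h\ge3r+k,\qquad n\ge g\bigl(1+hm(b+2)\bigr).\tag{2}$$
Their values will be chosen in Section 4.4.

### 3.1. Islands and Canonical Walks

The vertex set is divided into *islands* $V_1,\dots,V_g$. Island $i$ has a *free vertex* $(i,\gamma,j,d)$ for each *color* $\gamma\in\{1,\dots,h\}$, each $j\in\{1,\dots,b\}$, and each digit $d\in\{0,\dots,m-1\}$. This vertex has weight $w(i,\gamma,j,d):=dm^{j-1}$. There are $f:=ghbm$ free vertices in total.

All other vertices have weight zero. Island $i$ has a *landing* $\ell_i$, where $\ell_1=\ell_{g+1}=s$. It also has two *anchors* for each color $\gamma$ and each $\rho\in\{1,\dots,m\}$. We add *fillers* to $V_1$ until there are $n$ vertices.

A *canonical walk* passes through the islands in order and returns to $s$. On island $i$ it visits $\ell_i$, then any fillers in a fixed order, and then $m$ *rounds*. Each round consists of $h$ *blocks*, one for each color in increasing order. The block of color $\gamma$ in round $\rho$ is
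$$\text{first anchor},\quad(i,\gamma,1,d_1),\ \dots,\ (i,\gamma,b,d_b),\quad\text{second anchor},$$
where the digits $d_1,\dots,d_b$ are arbitrary. The second vertex $\ell_i'$ and the last vertex $p_i$ on the island are the same for all canonical walks.

A block is determined by its weight, whose base-$m$ digits are the $d_j$. The blocks of one color on one island are therefore described by a *filling*
$$\sigma=(\sigma_1,\dots,\sigma_m)\in\{0,\dots,m^b-1\}^m .$$
A filling is *proper* if it uses each vertex of its color exactly once. There are $(m!)^b$ proper fillings, and all have the same sum. A *canonical tour* is a canonical walk with only proper fillings. The number of canonical tours is
$$(m!)^{ghb}\ge(m/e)^f.\tag{3}$$

### 3.2. Travel Times

Let $\bar w$ be the total weight of the vertices of an island, and put
$$W:=hm^{b+1},\qquad R:=W+2,\qquad L:=2gR .$$
On each island, a canonical walk collects a weight between $0$ and $W$. It is *light* on the island if it collects less than $\bar w$. Define
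$$\alpha_1:=0,\qquad \beta_i:=\alpha_i+(|V_i|-1)L+\bar w,\qquad \alpha_{i+1}:=\beta_i-1+R+L .$$
There are three kinds of arcs.

- The *roads* of island $i$ are $(\ell_i,\ell_i')$ and all arcs $(u,v)$ with $u\in V_i\setminus\{\ell_i,p_i\}$ and $v\in V_i\setminus\{\ell_i\}$. A road into $v$ has constant travel time $L+w(v)$.
- The *ferry* $(p_i,\ell_{i+1})$ has an early departure at $\beta_i-1$ and a late departure at $\beta_i-1+R$. Its travel time is $L+\min\{L,\omega_i(\theta)\}$. Here $\omega_i(\theta)\ge 0$ is the time until the next departure, and is infinite if there is none.
- Every other arc has constant travel time $2L$.

**Lemma 1.** *The instance satisfies the FIFO property and the time-dependent triangle inequality. Every canonical tour is optimal, and $\theta^*=\alpha_{g+1}<(n+1)L$. A canonical walk reaches $\ell_{i+1}$ at time $\alpha_{i+1}-R$ if it is light on one of the first $i$ islands, and at time $\alpha_{i+1}$ otherwise.*

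**Proof.** The arrival function of a ferry is a minimum of two nondecreasing functions, which gives the FIFO property. The triangle inequality holds because all travel times lie in $[L,2L]$. Moreover,
$$\alpha_{g+1}=nL+g(\bar w+R-1)<(n+1)L .$$

A tour using an arc of the third kind has length at least $(n+1)L$. Any other tour exhausts the islands in order. By induction it reaches $p_i$ at $\beta_i$ and takes the late departure, so its length is $\alpha_{g+1}$.

Consider a canonical walk that reaches $\ell_i$ at $\alpha_i$. If it is light on island $i$, it catches the early departure. Otherwise it reaches $p_i$ in $[\beta_i,\beta_i+W]$ and catches the late one. A canonical walk that reaches $\ell_i$ at $\alpha_i-R$ reaches $p_i$ by $\beta_i-R+W<\beta_i$ and catches the early departure. In each case the wait is at most $R+W<L$. $\square$

### 3.3. Time-Indexed Branching

**Lemma 2.** *There is a tree with $g$ leaves that branches on single variables $x_{uv,\theta}$ and has no point of $X_0$ in any leaf.*

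**Proof.** Write $x\in X_0$ as a convex combination of routes with positive coefficients. Since $\theta^*<(n+1)L$, each route has at most $n$ arcs. The average number of arcs is $n$. Hence every route has exactly $n$ arcs, and none of these has travel time $2L$. Each route therefore passes through the islands in order, using roads and scheduled departures.

For $2\le i\le g$, let $\xi_i:=x_{\ell_i\ell_i',\,\alpha_i-R}$. This is the share of routes that take the early departure to $\ell_i$. Put $\xi_1:=0$ and $\xi_{g+1}:=1$. The latter value reflects that the horizon excludes the late departure of the last ferry.

Suppose that $\xi_i=0$ and $\xi_{i+1}=1$. Then all routes leave $\ell_i$ at $\alpha_i$. Every vertex is entered once on average, so their average arrival time at $p_i$ is $\beta_i$. But all of them must arrive by $\beta_i-1$, a contradiction.

It thus suffices to branch on $\xi_2,\dots,\xi_g$ in turn, always continuing in the child with value zero. $\square$

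## 4. Lower Bounds

We first show that the midpoint of two sufficiently different canonical tours is feasible for the relaxation. We then deduce that a leaf contains few canonical tours.

### 4.1. Recombining Two Tours

**Definition 2.** *Two canonical tours* split *on an island if there is a round $\rho$ such that, on this island, they agree in all earlier rounds and differ in at least $3r+k$ blocks of round $\rho$.*

**Lemma 3.** *Let $T$ and $T'$ be canonical tours that split on two islands. For every memory $M$ of size $k$, there is an $x\in X(k,M)$ with $y(x)=(y^T+y^{T'})/2$. All routes of $x$ return to $s$ at time $\theta^*-R$.*

**Proof.** We construct $x$ here and verify (I1)–(I5) in Section 4.2.

*Choice of colors.* Carry out the following on each of the two islands. Let $\rho$ be the round from Definition 2. A proper filling is determined by its first $m-1$ entries, so $\rho<m$. Let $a^*$ be the arc joining the last anchor of round $\rho$ to the first anchor of round $\rho+1$.

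Among the colors whose blocks differ in round $\rho$, choose $\gamma_1<\dots<\gamma_{3r}$ that have no free vertex of this island in $M(a^*)$. For each chosen color $\gamma$, denote its fillings in $T$ and $T'$ by $\sigma^\gamma$ and $\tau^\gamma$. We are free to exchange these two names separately for each color.

The $r$ numbers $|\sigma^\gamma_\rho-\tau^\gamma_\rho|$ for $\gamma\in\{\gamma_1,\gamma_4,\dots,\gamma_{3r-2}\}$ lie between $1$ and $m^b-1$. By (2), two distinct sets of these colors give the same sum. After removing their intersection and exchanging names where necessary, we obtain a nonempty set $Z$ with
$$\sum_{\gamma\in Z}(\sigma^\gamma_\rho-\tau^\gamma_\rho)=0.\tag{4}$$
No term is zero, so $|Z|\ge2$.

If $\gamma_j$ is the least element of $Z$, put $\gamma':=\gamma_{j+1}$, $\gamma'':=\gamma_{j+2}$, and $\gamma^*:=\gamma_{3r}$. Thus $\gamma'$ and $\gamma''$ lie between the first two elements of $Z$, and $\gamma^*$ comes after all of $Z$. For $\gamma'$ and $\gamma''$, choose the names so that $\sigma_\rho<\tau_\rho$. Call the colors in $Z\cup\{\gamma',\gamma'',\gamma^*\}$ *active*.

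We may assume that $T$ and $T'$ differ only in the active colors of the two islands. Indeed, exchange their active fillings, so that $T$ becomes $\tilde T$ and $T'$ becomes $\tilde T'$. The midpoint of $T,T'$ is the average of the midpoints of $T,\tilde T$ and of $T',\tilde T'$. Both new pairs differ only in the active colors, and $X(k,M)$ is convex.

*Four routes.* Let $\sigma|\tau$ be the filling that follows $\sigma$ through round $\rho$ and $\tau$ afterwards. It equals $\tau$ with the single entry $\tau_\rho$ replaced by $\sigma_\rho$. Table 2 defines four passages through the island. Passages 1 and 2 are light, while passages 3 and 4 are not.

**Table 2.** Fillings of the active colors in the four passages.

| Passage | $Z\cup\{\gamma^*\}$ | $\gamma'$ | $\gamma''$ |
|---|---|---|---|
| 1 | $\sigma$ | $\sigma\vert\tau$ | $\sigma$ |
| 2 | $\tau$ | $\sigma$ | $\sigma\vert\tau$ |
| 3 | $\sigma$ | $\tau\vert\sigma$ | $\tau$ |
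| 4 | $\tau$ | $\tau$ | $\tau\vert\sigma$ |

Let $P_1,P_2,P_3,P_4$ use passages $1,2,3,4$, respectively, on the first of the two islands, and passages $3,4,1,2$ on the second. Elsewhere they follow $T$. Each is light on one island, so by Lemma 1 each is a route returning at $\theta^*-R$. Let $x$ be their average.

In every block of an active color, two routes use the entry of $\sigma$ and two use the entry of $\tau$. Consequently:

**(P0)** For each arc of $D$ and each position, the share of the four routes using this arc at this position equals the corresponding share of $T,T'$.

In particular, $y(x)=(y^T+y^{T'})/2$ and $x\in X_0$.

A repeated vertex other than $s$ has color $\gamma'$ or $\gamma''$. It is visited once in round $\rho$ and once in a later round. The distance between the visits is a multiple of $h(b+2)>k$, and $a^*$ lies between them. Hence all four routes are $k$-cycle-free and respect $M$.

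### 4.2. Verification of the Inequalities

**(I1).** Every proper initial part of a canonical tour arrives before $\theta^*$. If $B\notin\{T,T'\}$, both tours therefore miss an arc of $B$. If $B$ is one of the two tours, the other misses at least two of its arcs. In either case the midpoint satisfies the inequality.

**(I2).** Suppose $T$ first leaves $S$ from position $q$, at time $\theta$. Since $T$ waits $R-1$ units for the last ferry,
$$\theta+\check\theta(S)+R-1\le\theta^* .$$
The four routes reach each landing no later than $T$ and collect weight at most $W$ per island. They therefore reach position $q$ by time $\theta+W\le\theta^*-1-\check\theta(S)$. By (P0), the first arc on which $T$ leaves $S$ contributes $1/2$ to the left-hand side. The same holds for $T'$. If the two arcs and their positions coincide, (P0) gives a contribution of $1$.

**(I3).** As $h$ is even, all positions that a vertex $v\ne s$ can take on a canonical walk have the same parity. One parity class of $S$ has at most $j$ vertices, and every arc of $A'$ with positive flow touches a copy of one of them. At a given state, the incident arcs of $A'$ either all enter or all leave. The arcs of $A'$ touching copies of one vertex thus carry flow at most $1$, and $x(A')\le j$ follows.

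For the last two families, let $(P,P')$ be $(P_1,P_2)$ or $(P_3,P_4)$, and let $\bar x$ be the average of $P$ and $P'$. By linearity it suffices to check $\bar x$.

By Lemma 1, the two routes share their state at each landing. They coincide on the islands without active colors. A canonical walk is at position $q$ at a time in $[qL,(q+1)L)$. Hence any path in the support of $\bar x$ runs through consecutive positions, and at each position it is in the state of $P$ or $P'$.

On an island with active colors, call the positions from the start of block $\gamma'$ to the end of block $\gamma''$ in round $\rho$ the *critical stretch*. A *fork* is a position at which $P$ and $P'$ share a state and leave it by different arcs. Three facts hold.

**(P1)** If we pick the vertex of $P$ or $P'$ at each position of the island up to the end of round $\rho$, no vertex is picked twice. This is because the underlying fillings are proper and agree before round $\rho$.

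**(P2)** If one route repeats a free vertex, the first visit is in block $\gamma'$ or $\gamma''$ of round $\rho$, and the second is after that round. The other route has the same vertices in this block and repeats none of them. This can be read from Table 2.

**(P3)** The routes share no state in the critical stretch. There is a fork $q^*$ after the stretch such that position $q^*+1$ is still in round $\rho$.

To see (P3), note that within round $\rho$ the routes differ only in the blocks of $Z\cup\{\gamma^*\}$. Throughout the critical stretch, their times differ by the first term of (4). After the last block of $Z$ their times agree, and after block $\gamma^*$ they differ again.

**(I4).** Assume $\bar x_a>0$, and let $S:=\{u,v\}\setminus\{s\}$. Any path from the head of $a$ to a copy of $s$ must leave $U$. If it does not enter $S$ again, it leaves $U$ by an arc counted in (I4). The inequality therefore holds if none of the routes containing $a$ enters $S$ after $a$.

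Otherwise, let $P$ do so. By (P2), $a$ lies in block $\gamma'$ or $\gamma''$ of round $\rho$, and by (P3), $\bar x_a=1/2$. Follow $P$ from $a$ to the fork $q^*$, and follow $P'$ afterwards. By (P2), this path does not enter $S$ again. All its arcs carry flow at least $1/2$, which proves (I4).

**(I5).** Assume $\bar x_{a_0}>0$. Let $B'$ be the longest initial part of $B$ that is simple and lies in the support of $\bar x$. It does not end at a copy of $s$, because $B$ continues. Call a support arc outside $B'$ an *exit* if it extends a nonempty initial part of $B'$ to a simple path. By the maximality of $B'$, no exit belongs to $B$. It remains to show that the exits carry flow at least $\bar x_{a_0}$.

If $B'$ ends at a landing, the next arc of $P$ and $P'$ is an exit with flow $1$, and we are done. If $B'$ contains arcs leaving landings, discard everything before the last of them and rename that arc $a_0$. It has flow $1$. The discarded vertices lie on earlier islands, so exits of the shortened path are exits of the original path. We may thus assume that $B'$ lies on one island. Let $q$ be its last position.

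Suppose that each route containing $a_0$ is simple from $a_0$ to position $q+1$. Then each such route uses an exit, and the inequality holds.

Otherwise, (P2) shows that the head of $a_0$ is no later than the end of the critical stretch, and that $q$ is no earlier than the end of round $\rho$. At each fork from the head of $a_0$ up to $q^*$, the path $B'$ uses one of the two arcs. By (P1) the other arc is an exit, with flow $1/2$. The fork $q^*$ settles the case $\bar x_{a_0}=1/2$. If $\bar x_{a_0}=1$, the head of $a_0$ is a shared state. By (P3) there is then a second such fork before the critical stretch, and the exits carry flow at least $1$.

This completes the proof of Lemma 3. $\square$

### 4.3. The Size of a Leaf

A leaf need not contain two tours that split on two islands. However, the compound flow records only the distribution of each individual filling, so we may couple the fillings as we like. Put
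$$\eta:=1-\frac1g-\frac{3r+k}{h}.$$

**Lemma 4.** *A leaf of a compound tree contains at most a fraction $8^n m^{-\eta f}$ of the canonical tours.*

**Proof.** Let $F\ne\emptyset$ be the set of canonical tours in the leaf, and let $M$ be the memory of the leaf. Draw a tour uniformly from $F$.

Fix an island $i$, a color $\gamma$, and a round $\rho$, and let $\sigma$ be the random filling of $(i,\gamma)$. Let $\tau$ be a conditionally independent copy of $\sigma$ given $\sigma_{<\rho}:=(\sigma_1,\dots,\sigma_{\rho-1})$. Then $\tau$ has the same distribution as $\sigma$ and agrees with it before round $\rho$. Define $\mu_{i\gamma\rho}:=\Pr[\sigma_\rho\ne\tau_\rho]$.

Given $\tau_\rho$, we can describe $\sigma_\rho$ by stating whether the two are equal and, if not, giving its value. For the entropy $H$, this yields Fano's bound
$$H(\sigma_\rho\mid\sigma_{<\rho})=H(\sigma_\rho\mid\sigma_{<\rho},\tau_\rho)\le1+\mu_{i\gamma\rho}\,b\log m.\tag{5}$$

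Call island $i$ *rich* if $\sum_\gamma\mu_{i\gamma\rho}\ge3r+k$ for some $\rho$. We claim that at most one island is rich.

Suppose there are two, and on each of them fix such a round $\rho$. Place half-open intervals of lengths $\mu_{i1\rho},\dots,\mu_{ih\rho}$ end to end around a circle of circumference one, and choose a uniform point on the circle. The point lies in at least $3r+k$ intervals. For each color, draw the pair $(\sigma,\tau)$ conditioned on $\sigma_\rho\ne\tau_\rho$ if the point lies in its interval, and conditioned on $\sigma_\rho=\tau_\rho$ otherwise. Unconditionally, each pair has its original distribution.

Let $T$ use the fillings $\sigma$ and let $T'$ use the fillings $\tau$. On the remaining islands, let both follow one uniformly chosen member of $F$. Then $T$ and $T'$ are canonical tours that always split on two islands. By Lemma 3, their midpoint always lies in the convex set $y(X(k,M))$, and hence so does its expectation.

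The vector $y^T$ is a constant plus a sum of terms, each depending on only one filling. Every filling of $T$ and $T'$ has the same distribution as under $F$. The expected midpoint is therefore the average of the incidence vectors of $F$. This contradicts Definition 1 and proves the claim.

A rich island has entropy at most $hmb\log m$. For the other islands we use subadditivity, the chain rule, and (5). This gives
$$\log|F|\le hmb\log m+gm\bigl(h+(3r+k)\,b\log m\bigr)\le f+(1-\eta)f\log m .$$
By (3), the fraction in question is at most $(2e)^f m^{-\eta f}\le8^n m^{-\eta f}$. $\square$

### 4.4. The Size of a Tree

**Theorem 2.** *For every integer $g\ge2$ and every $\varepsilon>0$, there is a constant $C$ with the following property. For all integers $k\ge1$ and $n\ge Ck$, there is a TDTSP instance on $n$ vertices such that:*

1. *The FIFO property and the time-dependent triangle inequality hold. Only $g$ arcs are time-dependent, and all travel times lie in $[L,2L]$ for some $L\le n(n/k)^C$.*
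2. *Every compound tree for the parameter $k$ has at least $(n/k)^{(1-1/g-\varepsilon)n}$ leaves.*
3. *Every arc tree for the parameter $k$ has at least $n^{(1-1/g-\varepsilon)n}$ leaves.*
4. *Branching on single time-indexed variables over $X_0$ proves optimality with $g$ leaves.*

**Proof.** We may assume $\varepsilon\le1/2$. Let $\nu:=n/k$ and choose
$$b:=\lceil6/\varepsilon\rceil,\qquad r:=2b\lceil\log\nu\rceil+2,\qquad h:=2b(3r+k),\qquad m:=\left\lfloor\frac{n-g}{gh(b+2)}\right\rfloor .$$
Asymptotic notation refers to $\nu\to\infty$ with $g$ and $b$ fixed, and is uniform in $k$.

Since $k\le h\le8brk$, we have $m\le\nu$ and $m=\Omega(\nu/\log\nu)$. Also $2^{r/2}\ge r$ and $2^{r/2}>m^b$. Hence $m\ge 2$ and (2) hold for large $\nu$. Furthermore,
$$\log m=(1-o(1))\log\nu,\qquad f=\Bigl(\frac b{b+2}-o(1)\Bigr)n,\qquad hm=\Omega(n),\qquad \eta=1-\frac1g-\frac1{2b}.$$
For large $\nu$ we have $L=2g(hm^{b+1}+2)\le n\nu^b$. Statements 1 and 4 follow from Lemmas 1 and 2.

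*Compound trees.* By Lemma 4, the number $N$ of leaves satisfies
$$\log N\ge\eta f\log m-3n\ge\Bigl(\eta-\frac2b-o(1)\Bigr)\,n\log\nu .$$
This proves statement 2 for large $\nu$.

*Arc trees.* Let $t:=\eta f-5n/\log m$. Call a leaf *deep* if more than $t$ arcs are fixed to one on the way to it, and *shallow* otherwise.

A leaf that contains a tour is determined by its set of arcs fixed to one. Across all canonical tours, each vertex has at most $m$ possible successors. Choosing first the tails and then the heads of the fixed arcs shows that at most $2^nm^t$ shallow leaves contain a canonical tour. By Lemma 4, together they contain at most a fraction
$$2^nm^t\cdot8^nm^{-\eta f}=2^{-n}$$
of the canonical tours. Thus, in every arc tree, at least half of the canonical tours lie in deep leaves.

Now observe that the travel times do not depend on the colors. Let $\Gamma$ be the group of vertex permutations that, for each triple $(i,j,d)$, permute the $h$ vertices $(i,\gamma,j,d)$ and fix all vertices that are not free. Every $\pi\in\Gamma$ preserves the instance. It therefore maps arc trees to arc trees, with the memories permuted accordingly. Applying the preceding paragraph to the image of our tree under $\pi^{-1}$, we find that at least half of the tours $\pi(T)$, with $T$ canonical, lie in deep leaves.

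The digits along $\pi(T)$ determine $T$, and then $\pi$ is determined as well. The tours $\pi(T)$ are therefore pairwise distinct, and their number is
$$(h!)^{gbm}(m!)^{ghb}\ge(hm/e^2)^f .$$
In a deep leaf, fewer than $n-t$ successors remain to be chosen, so the leaf contains at most $n^{n-t}$ tours. It follows that
$$\begin{aligned}\log N&\ge f\log(hm/e^2)-(n-t)\log n-1\\&=\bigl((1+\eta)f-n-o(n)\bigr)\log n\\&\ge\Bigl(\eta-\frac4b-o(1)\Bigr)\,n\log n .\end{aligned}$$
Since $\eta-4/b\ge1-1/g-3\varepsilon/4$, statement 3 holds for large $\nu$. Any sufficiently large $C\ge b$ completes the proof. $\square$

**Corollary 1.**

1. *Let $k=k(n)=o(n)$. In the worst case over instances on $n$ vertices, a smallest arc tree has $(n!)^{1-o(1)}$ leaves, and a smallest compound tree has $(n/k)^{(1\pm o(1))n}$ leaves.*
2. *For every fixed $0<\varepsilon<1$ there is a $\delta>0$ such that, for all large $n$, some instance with $\lceil2/\varepsilon\rceil$ time-dependent arcs and $\theta^*=O(n^2)$ has the following property. Every arc tree with $k\le\delta n$ has at least $(n!)^{1-\varepsilon}$ leaves, while time-indexed branching over $X_0$ needs at most $\lceil2/\varepsilon\rceil$ leaves.*

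**Proof.** The first statement follows from Theorems 1 and 2, because $1/g+\varepsilon$ can be made arbitrarily small. For the second, apply Theorem 2 with $g=\lceil2/\varepsilon\rceil$, with $\varepsilon/2$ in place of $\varepsilon$, and with $k=\lfloor n/C\rfloor$. Then $L=O(n)$. An arc tree for a smaller parameter is also an arc tree for this $k$, so we may take $\delta=1/C$. $\square$

**Remark 1** (Propagation). *The method of [1] also deletes arcs that return to $s$ before the current dual bound. This does not affect the lower bounds. The point constructed in Lemma 4 has objective value $\theta^*-R$, and all its routes return at exactly that time. By induction from the root to the leaf, the point remains feasible and the dual bound never exceeds $\theta^*-R$.*

**Remark 2** (Positions). *Statement 2 of Theorem 2 remains true if $y$ records the flow on each arc at each position. Lemma 3 then holds by (P0), and the proof of Lemma 4 is unchanged. This bound therefore also covers branching on positions and all inequalities valid for the position-indexed tour polytope studied in [3].*

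**Remark 3** (Approximate Bounds). *Add an integer $\Lambda>0$ to $c_a(\theta)$ whenever $\theta+c_a(\theta)\ge\alpha_{g+1}$. Each arrival function is thereby composed with the same nondecreasing map $\psi$ with $\psi(\theta)\ge\theta$. This preserves the FIFO property and the triangle inequality, although all arcs are now time-dependent. The optimum becomes $\alpha_{g+1}+\Lambda$. The routes of Lemma 3 and the values $\check c_a$ are unchanged, and the verification in Section 4.2 still applies with a later deadline in (I2). A tree smaller than the bounds of Theorem 2 therefore has a leaf with dual bound below $\alpha_{g+1}$. For any prescribed factor and large enough $\Lambda$, such a tree cannot certify the optimum within that factor.*

## 5. Conclusions and Future Work

For $k=o(n)$, we have determined the worst-case size of compound branching trees up to lower-order terms in the exponent. The rule used in [1] needs $(n!)^{1-o(1)}$ leaves, even with a complete description of the ATSP polytope at every node. Longer cycle elimination reduces the leading term of the exponent only when it is combined with more general disjunctions.

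These are asymptotic results on constructed instances, and they do not contradict the experiments in [1]. They do show that a solver can lose a great deal by never branching on time, and they suggest offering both kinds of variables to strong branching.

Two questions remain open. Our ferries have jumps in their travel times, and we do not know whether the same bounds hold with slopes between $-1$ and $1$. We also do not know how much of the lower bound survives reduced-cost fixing of time-indexed variables.

## Appendix A. Time-Indexed Split Disjunctions

A *split disjunction* has the form $\Delta(x)\le0$ or $\Delta(x)\ge1$, where $\Delta$ is affine with integer coefficients. Such disjunctions can follow the dynamic program of Held and Karp [16], in much the same way as they simulate cutting-plane proofs [17].

**Theorem A1.** *For every instance, there is a tree of split disjunctions in $x$ with at most $(2^n+1)|A^{\mathcal T}|+1$ leaves, none of which contains a point of $X_0$.*

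**Proof.** Let $z(v_\theta)$ be the flow into $v_\theta$. For $u\ne s$, let $z_u(\theta):=\sum_{\theta'\le\theta}z(u_{\theta'})$. For $S\subseteq V\setminus\{s\}$ and a state $v_\theta\ne s_0$, define
$$\Delta(S,v_\theta):=\bigl(1-z(v_\theta)\bigr)+\sum_{u\in S}\bigl(1-z_u(\theta)\bigr)+\sum_{u\notin S\cup\{s\}}z_u(\theta).$$
Each term is nonnegative on $X_0$. Call the pair $(S,v_\theta)$ *impossible* if no simple path from $s_0$ to $v_\theta$ visits exactly the vertices $S\cup\{s\}$.

Suppose $x\in X_0$ has $\Delta(S,v_\theta)=0$ for an impossible pair, and $x_a=1$ for an arc $a$ from $u_{\theta'}$ to $v_\theta$. All routes use $a$, so $v_\theta$ is the only state they visit with a time in $(\theta',\theta]$. If $v\neq s$, then $v\in S$ and $z_v(\theta')=0$. If $u_{\theta'}=s_0$, then $S=\{v\}$, and the arc $a$ shows that the pair is not impossible. Hence $u_{\theta'}\ne s_0$, and
$$\Delta(S\setminus\{v\},u_{\theta'})=0 .$$
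This earlier pair is impossible as well, since a path for it could be extended by $a$.

Process the impossible pairs in order of time. For each, branch on $\Delta\le0$ or $\Delta\ge1$, and continue with the next pair in the second child. In the first child, branch on the arcs entering $v_\theta$ one after another. Setting one of them to $1$ contradicts an earlier constraint $\Delta\ge1$. Setting all of them to $0$ contradicts $z(v_\theta)=1$.

After the last pair, branch in the same way on the arcs entering copies of $s$. They cannot all be $0$. If an arc into $s_\theta$ has value $1$, then $\Delta(V\setminus\{s\},s_\theta)=0$. This pair is impossible because $\theta<\theta^*$, so it has already been excluded.

Every state other than $s_0$ has an entering arc. The number of leaves is therefore at most $2^{n-1}\cdot2|A^{\mathcal T}|+|A^{\mathcal T}|+1$. $\square$
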